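# Dimension of the state of a linear system with Markov impulses at a concentration point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dimension of the distribution of the state at a concentration point $t^*$ of the jumps, conditionally on the structure process and the Wiener process. The system is linear. Its impulses are additive, have size $e^{-\alpha k}$, and are driven by a finite irreducible aperiodic Markov chain of entropy rate $h$. For a scalar system with jump times $t^*-ck^{-\beta}$, the dimension equals $\min\{1,h/\alpha\}$ for every $\alpha>0$, unless the drift and diffusion coefficients both vanish at $t^*$. Thus any nonzero drift removes all the arithmetic exceptions known for Bernoulli convolutions. This can fail for geometrically accumulating times. For vector systems without diffusion and with $\beta=1$, the Kalman rank takes the place of $1$, with an explicit correction for singular drift and with one parameter range left open.

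## 1 Introduction

Work on stochastic systems with accumulating jump times has dealt with existence, stability and stabilization [1–3]. Such a system receives an infinite sequence of Markov impulses before a finite time $t^*$. We ask how much of this sequence is recorded in the state: **what is the dimension of the distribution of $x(t^*)$?**

A simple example shows the difficulty. Take $dx=ax\,dt$ with jumps $\pm q^k$, where $q=e^{-\alpha}$ and the signs are independent and fair. Use the times $t_k=2-1/k$ from the model example of Lukashiv, Malyk, Chepeleva and Nazarov [1]. Then
$$x(2)=e^{2a}x_0+\sum_{k\ge1}\pm\, q^ke^{a/k}.$$
Counting signs suggests the dimension $\min\{1,\ln2/\alpha\}$. For $a=0$ the law is a Bernoulli convolution, and this value is wrong when $1/q\in(1,2)$ is a Pisot number [4,5]. Hochman [6] showed that the exceptional $q$ form a set of dimension zero, and Varjú [7] that they are algebraic. The recent preprint [8] expresses the dimension of every self-similar measure on the line through the entropy of its finite sums. These results concern stationary series, for which the exceptions really occur. Independent random errors in the coefficients are known to remove them [9].

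We prove that the deterministic factors $e^{a/k}$, although they tend to $1$, remove every exception when $a\neq0$. The same holds for every finite set of impulse values and every irreducible aperiodic chain (Theorem 4). For vector systems without diffusion and with times $t^*-c/k$, impulses in a single direction can produce any dimension up to the Kalman rank (Theorem 5). Theorem 6 shows that a condition on the times is needed.

The idea is to treat the number of the impulse as the parameter of a family of projections, and to apply the restricted projection theorem of Gan, Guo and Wang [10]. We also borrow the summation of entropy over scales from [11], the lifting of a power series by its derivatives from [12], and the blowing-up argument of information theory [13].

## 2 Problem statement

Consider the system in $\mathbb R^m$
$$dx(t)=A(\xi(t))x(t)\,dt+b(\xi(t))x(t)\,dw(t),\qquad x(0)=x_0,\tag{1}$$
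with impulses
$$\Delta x(t_k)=\gamma_k\eta_kv,\qquad 0<t_k\uparrow t^*<\infty.\tag{2}$$
Here $\xi$ is a continuous-time Markov chain with finitely many states, the $A(i)$ are matrices, the $b(i)$ are real numbers, $w$ is a scalar Wiener process, and $v\ne0$. The chain $(\eta_k)_{k\ge0}$ is irreducible and aperiodic on a finite set $\Sigma\subset\mathbb R$, and has entropy rate $h$ (in natural logarithms). The processes $\xi,w,\eta$ are independent. Throughout, $q=e^{-\alpha}$ with $\alpha>0$, and $\gamma_k=O(q^k)$. Such impulses satisfy conditions (6)–(8) of [1].

If $U(t)$ is the transition matrix of (1) from $t$ to $t^*$, then
$$x(t^*):=\lim_{t\uparrow t^*}x(t)=U(0)x_0+\sum_{k\ge1}\gamma_k\eta_kU(t_k)v.$$
Let $\mu$ be the conditional law of $x(t^*)$ given $(\xi,w)$. Put $A=A(\xi(t^*))$ and $b=b(\xi(t^*))$. Statements about $\mu$ hold for almost every $(\xi,w)$ for which $A$ and $b$ satisfy the stated hypotheses.

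**Definition 1.** The lower and upper local dimensions of $\mu$ at $x$ are the lower and upper limits of $\ln\mu(B(x,t))/\ln t$ as $t\downarrow0$. We write $\dim\mu=s$ if both equal $s$ at $\mu$-almost every point.

Almost surely $\xi$ is constant on $[t_{k_0},t^*]$ for some $k_0$. For the stationary version of $\eta$, put
$$X=\sum_{k\ge k_0}\gamma_k\eta_kU(t_k)v.\tag{3}$$
Then $\mu$ is a finite sum of translates of measures that are absolutely continuous with respect to the law of $X$. By the differentiation theorem for measures, almost-everywhere statements about local dimensions pass from the law of $X$ to $\mu$. So does absolute continuity. We therefore take $\eta$ stationary from now on.

**Definition 2.** For a bounded random vector $Y$, let $[Y]_i$ be the dyadic cube containing $Y$ whose side lies in $(q^i/2,q^i]$. Its Shannon entropy is $H_i(Y)$, and its conditional entropy is $H_i(Y\mid\mathcal G)$.

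We use three elementary facts.

**(E1)** If, given $\mathcal G$, the vector $Y\in\mathbb R^{m'}$ lies in a ball of radius $Rq^i$, then $H_i(Y\mid\mathcal G)\le m'\ln(4R+2)$. Hence $H_i$ changes by $O(1)$ under translations, perturbations of size $O(q^i)$, and linear maps that are bounded together with their inverses. Also $H_{i+j}(q^jY)=H_i(Y)+O(1)$, and
$$H_i(BY)\le H_i(Y)+m'\ln(1+\|B\|)+O(1)$$
for a matrix $B$ with $m'$ rows. The same holds for conditional laws.

**(E2)** If, given $\mathcal G$, the vector $Y$ lies in a ball of radius $O(q^i)$, then
$$H_{i+l}(Y)-H_i(Y)\ge H_{i+l}(Y\mid [Y]_i,\mathcal G)\ge H_{i+l}(Y\mid\mathcal G)-O(1).$$

**(E3)** The word $\eta_{<j}=(\eta_0,\dots,\eta_{j-1})$ has entropy $hj+O(1)$. Conditioning on it lowers the entropy of a function of $(\eta_k)_{k\ge j}$ by at most $\ln|\Sigma|$.

Put
$$S_d=S_d(\eta)=\sum_{j\ge0}j^dq^j\eta_j,\qquad d\ge0,$$
with $0^0=1$. By (E1)–(E3), $H_{i+l}(S_0)\ge H_i(S_0)+H_l(S_0)-O(1)$. We may therefore define
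$$h_0=\lim_{i\to\infty} H_i(S_0)/i\le\min\{h,\alpha\},\qquad s_0=h_0/\alpha.$$
By the next theorem, $s_0$ is the dimension of the law of the unperturbed series $S_0$.

**Theorem 1.** Let $Y=\sum_{j\ge0}\eta_jV_j$ with deterministic $V_j\in\mathbb R^{m'}$.

(a) Fix a grid of congruent boxes with shortest side $\delta$, and let $K\ge2$ satisfy $\sum_{j\ge K}\|V_j\|\le C\delta$. Let $I$ be minus the logarithm of the probability of the box containing $Y$. Then
$$\mathbf E|I-\mathbf EI|\le C'\sqrt K\ln K,$$
where $C'$ depends only on $C$, $m'$ and the chain.

(b) If $\|V_j\|=O(q^j)$, then almost everywhere the lower and upper local dimensions of the law of $Y$ equal the lower and upper limits of $H_n(Y)/(\alpha n)$. Both are at most $\min\{m',h/\alpha\}$.

*Proof of Theorem 1.* (a) Let $\varepsilon=\mathbf P(I\le t)>0$. Call a box heavy if its probability is at least $e^{-t}$. There are at most $e^t$ heavy boxes. Let $E\subset\Sigma^K$ consist of the words $\omega$ that have an infinite extension whose sum lies in a heavy box, and choose one such box $Q(\omega)$ for each $\omega$.

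Let $\varphi$ be the Hamming distance from $\eta_{<K}$ to $E$. Two independent copies of the chain meet in bounded expected time, whatever their initial states. Coupling them from the meeting time on shows that the Doob martingale of $\varphi$ has bounded increments. Thus $\operatorname{Var}\varphi=O(K)$. Since $\mathbf P(\varphi=0)\ge\varepsilon$, we get $\mathbf E\varphi=O(\sqrt{K/\varepsilon})$.

Let $\omega\in E$ be a word nearest to $\eta_{<K}$, and put $a=\eta_{<K}-\omega$. The word $a$ has $\varphi$ nonzero entries, so
$$H(a)\le\ln(K+1)+\ln(K|\Sigma|^2)\,\mathbf E\varphi.$$
The point $Y-\sum_{j<K}a_jV_j$ lies within $O(\delta)$ of $Q(\omega)$. Hence $a$ and $Q(\omega)$ determine the box of $Y$ up to $O(1)$ choices. As $\mathbf EI$ is the entropy of that box,
$$\mathbf EI\le t+O\big(\sqrt{K/\varepsilon}\,\ln K\big).$$
Equivalently, $\mathbf P(I\le\mathbf EI-x)=O(x^{-2}K\ln^2K)$ for $x>0$. Integrate and use $\mathbf E|I-\mathbf EI|=2\mathbf E(\mathbf EI-I)^+$.

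(b) Let $I_n$ correspond to $[Y]_n$. By (a) with $K=n$ and the Borel–Cantelli lemma, $(I_n-H_n(Y))/n\to0$ almost surely along $n=k^3$. Both sequences are nondecreasing, and $H_{n+1}(Y)-H_n(Y)=O(1)$, so the convergence holds along all $n$. Local dimensions computed with dyadic cubes and with balls agree almost everywhere. Finally, (E1) and (E3) give $H_n(Y)\le n\min\{m'\alpha,h\}+O(1)$. ∎

## 3 Computation of the entropy at the concentration point

We use the following result for the moment curve.

**Projection theorem** (Gan, Guo and Wang [10, Theorem 2.1]). *Identify $\mathbb R^n$, $n\ge2$, with the polynomials $P(y)=\sum_{k<n}x_ky^k/k!$. Let $p\le n$ be a positive integer, $0<s<p$, and $\varepsilon>0$. For $y\in\delta\mathbb Z\cap[0,1]$, take the orthogonal projection with kernel*
$$\{P:\ P(y)=\dots=P^{(p-1)}(y)=0\}.$$
*Tile its range by cubes of side $\delta$, and call their preimages $y$-plates. Let $\nu$ be a measure on the unit ball with $\nu(B(x,t))\le Lt^s$ for all $x,t$. If each point of $\operatorname{supp}\nu$ lies in at least $\delta^{\varepsilon-1}$ members of a family $\mathbb W$ of plates, then*
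$$|\mathbb W|\ge c(n,s,\varepsilon)\,\nu(\mathbb R^n)\,L^{-1}\delta^{-1-s+C(n)\sqrt\varepsilon}.$$

We first put it in entropy form. Fix exponents $0=\lambda_0<\dots<\lambda_D$, nonzero numbers $c_0,\dots,c_D$, and an integer $1\le p\le D$. For $u\in[1,2]$ define
$$\pi_u\theta=\Big(\sum_{d=0}^Dc_d\lambda_d^ku^{-\lambda_d}\theta_d\Big)_{0\le k<p}.\tag{4}$$

**Theorem 2.** Let $0<s<p$. Consider a sequence of integers $l\to\infty$, random vectors $\theta\in[0,1]^{D+1}$ and events $G$ with $\mathbf P(G)\to1$. Put $\delta=q^l$, and suppose that, uniformly in $x$ and $t\ge\delta$,
$$\mathbf P\big(G\cap\{\theta\in B(x,t)\}\big)\le\delta^{-o(1)}t^s.\tag{5}$$
Then
$$\int_1^2H_l(\pi_u\theta)\,du\ge(s-o(1))\,\alpha l.$$

*Proof of Theorem 2.* Put $g_\theta(u)=\sum_d c_d\theta_du^{-\lambda_d}$. The entries of $\pi_u\theta$ are $(-u\,d/du)^kg_\theta$. They are related to $(g_\theta^{(k)}(u))_{k<p}$ by a triangular matrix that is bounded together with its inverse. The Vandermonde determinant also gives $\max_{k\le D}|g_\theta^{(k)}(u)|\asymp\|\theta\|$.

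Fix a small $\varepsilon>0$, and cut $[1,2]$ into equal intervals $[u_0,u_0+\ell]$ with $\ell\asymp\delta^\varepsilon$. All estimates below are uniform in $u_0$. Let $P_\theta$ be the Taylor polynomial at $0$ of $y\mapsto g_\theta(u_0+\ell y)$, of degree $D'=D+\lceil1/\varepsilon\rceil$. Then
$$c\ell^D\|\theta\|\le\|P_\theta\|\le C\|\theta\|,\qquad P_\theta^{(k)}(y)=\ell^kg_\theta^{(k)}(u_0+\ell y)+O(\delta)\tag{6}$$
for $k<p$ and $y\in[0,1]$.

Add to $P_\theta$ an independent vector uniformly distributed in $B(0,\delta)$, and rescale by a constant to land in the unit ball. Call the result $P$, and let $\nu=\mathbf P(G\cap\{P\in\cdot\})$. By (5) and (6),
$$\nu(B(x,t))\le\delta^{-Dp\varepsilon-o(1)}t^s\qquad\text{for all }t>0.$$
For $t<\delta$ this uses the added vector and $s\le D'+1$.

Put $s'=s-(Dp+2)\varepsilon$, and call a plate heavy if its $\nu$-mass is at least $\delta^{s'}$. There are $O(\delta^{-1-s'})$ heavy plates. Choose $\varepsilon'>0$ with $C(D'+1)\sqrt{\varepsilon'}\le\varepsilon$, where $C(\cdot)$ is the constant of the projection theorem. Let $E$ be the set of points lying in at least $\delta^{\varepsilon'-1}$ heavy plates. Applying that theorem to the restrictions of $\nu$ to compact subsets of $E$ gives $\nu(E)\le\delta^{\varepsilon-o(1)}$.

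Let $G_y$ be the event that $G$ holds and the $y$-plate containing $P$ is not heavy. We have shown that $\mathbf P(G_y)\to1$ on average over $y\in\delta\mathbb Z\cap[0,1]$. Conditioning on $G_y$ shows that the entropy of this plate is at least $\mathbf P(G_y)s'\alpha l-1$. By (6) and (E1), the same entropy is at most $H_l(\pi_{u_0+\ell y'}\theta)+O(1)$ for all $y'\in[0,1]$ with $|y'-y|\le\delta$. Integrate over $y'$, sum over the intervals, and let $\varepsilon\downarrow0$. ∎

The next theorem is the main estimate.

**Theorem 3.** Let $F:[1,\infty)\to\mathbb R^r$ be smooth, with $F^{(d)}(z)=O(z^{-d})$ for each $d\ge0$. Let $X=\sum_{k\ge1}\eta_kV_k$, where $V_k=q^k(F(k)+O(k^{-R}))$ for every $R$.

Suppose that there are $p\ge1$, $\kappa\in(0,1]$, exponents $0<\lambda_1<\lambda_2<\cdots$, nonzero numbers $c_d$, a vector $v_0$, and $(p+1)\times r$ matrices $B_n$ with $\|B_n\|=O(n^{C_0})$, $C_0\geq0$, such that
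$$B_nF(n)=v_0+O(n^{-\kappa})$$
and, for each $d\ge1$,
$$\frac{B_nF^{(d)}(n)}{d!}=c_dn^{-\lambda_d}\Big((0,1,\lambda_d,\dots,\lambda_d^{p-1})^T+O(n^{-\kappa})\Big).\tag{7}$$
Then $\liminf H_n(X)/n\ge\chi$, where one may take

(a) $\chi=\min\{h,p\alpha\}$ if $v_0=(0,1,0,\dots,0)^T$;

(b) $\chi=\min\{h,p\alpha+h_0\}$ if the first entry of $v_0$ is $1$;

(c) $\chi=\min\{h-h_0,p\alpha\}$ for any $v_0$.

*Proof of Theorem 3.* Put $\lambda_0=0$ and $c_0=1$.

*Step 1: a lift that separates sequences.* Let $a=(a_j)_{j\ge0}$ have entries in $\Sigma-\Sigma$, with $a_0\ne0$. The function $\sum_j a_jq^je^{jz}$ is analytic for $\operatorname{Re}z<\alpha$ and tends to $a_0$ as $z\to-\infty$. Its derivatives at $0$ are the numbers $S_d(a)$, so these do not all vanish. The set of such sequences is compact. Hence there are $D_0$ and $c_*>0$ such that
$$\max_{d\le D_0}|S_d(a)|\ge c_*\qquad\text{for all such }a.\tag{8}$$

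Fix a large $M$ and an integer $D\ge\max\{D_0,p,\alpha M+C_0\}$. For $N\to\infty$ put
$$K=\lfloor M\ln N\rfloor,\qquad i_0=\Big\lceil\frac{\lambda_{D_0}+1}{\alpha}\ln N\Big\rceil,\qquad l=\Big\lfloor\frac\kappa\alpha\ln N\Big\rfloor,$$
and define the lift
$$\Theta=(N^{-\lambda_d}S_d)_{0\le d\le D}.$$
The numbers $i_0$ and $l$ do not depend on $M$. Error terms below may depend on $M$, but are uniform in the running indices.

Let $\Theta^{(j)}$ be the lift of $(\eta_j,\eta_{j+1},\dots)$. The binomial formula gives
$$\Theta=Z_j(\eta_{<j})+q^jT_j\Theta^{(j)},\tag{9}$$
where $Z_j$ depends only on $\eta_{<j}$, and $T_j$ is lower triangular with entries $\binom d{d'}j^{d-d'}N^{\lambda_{d'}-\lambda_d}$. Thus $T_j$ tends to the identity uniformly in $j\le K$.

By (8) and (9), two sequences that first differ at $j\le K$ have lifts at distance at least $\frac12c_*q^jN^{-\lambda_{D_0}}$. Since $q^{i_0}\le N^{-\lambda_{D_0}-1}$, for large $N$ and $i_0\le i\le K$ the cube $[\Theta]_i$ determines $\eta_{<i-i_0}$. The chain rule, (9), (E1) and (E3) now give
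$$H_i(\Theta)=h(i-i_0)+H_{i_0}(\Theta)+O(1),\qquad i_0\le i\le K.\tag{10}$$

We also have
$$H_{i'}(S_0\mid[\Theta]_i)=h_0(i'-i)+o(\ln N),\qquad 0\le i\le i'\le K.\tag{11}$$
Indeed, $[\Theta]_i$ determines $[S_0]_i$, so the left side is at most $H_{i'}(S_0)-H_i(S_0)$. By (9), $H_i(\Theta\mid\eta_{<i})=O(1)$, so it is at least
$$H_{i'}(S_0\mid\eta_{<i})-O(1)=H_{i'-i}(S_0)-O(1).$$
Both bounds equal the right side of (11).

*Step 2: the tails of $X$ are projections of the lift.* For $N\le n<2N$ put $Y_n=\sum_{j\ge0}q^j\eta_jF(n+j)$. Apply (E2) with $\mathcal G=\sigma(\eta_{<n})$, then (E3) and stationarity. Taking $R\ge\alpha M$, we obtain
$$H_{n+K}(X)-H_n(X)\ge H_K(Y_n)-O(1).$$
Taylor's formula of order $D$ for $F(n+j)$ has remainder $O(j^{D+1}n^{-D-1})$ for all $j\ge0$. By the choice of $D$,
$$B_nY_n=\Lambda_n\Theta+O(q^K),\qquad \Lambda_n\theta:=\sum_{d\le D}N^{\lambda_d}\theta_d\frac{B_nF^{(d)}(n)}{d!}.$$
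Therefore
$$H_{n+K}(X)-H_n(X)\ge H_K(\Lambda_n\Theta)-(p+1)C_0\ln N-O(1).\tag{12}$$
For $u\in[n/N,(n+1)/N]$, the hypotheses give
$$\|\Lambda_n-\Pi_u\|=O(N^{-\kappa})=O(q^l),\qquad \Pi_u\theta:=(0,\pi_u\theta)+\theta_0v_1,\tag{13}$$
where $v_1=v_0-(0,1,0,\dots,0)^T$ and $\pi_u$ is given by (4).

*Step 3: conditional laws of the lift.* Put $\zeta=0$ in case (a) and $\zeta=1$ otherwise, and let $\hat h=h-\zeta h_0$. Fix $i$ with $i_0\le i\le K-l$, and set
$$Q_j=\big([\Theta]_{i+j},\,[\zeta S_0]_{i+l}\big),\qquad 0\le j\le l.$$
Since $S_0$ is a coordinate of $\Theta$, each $Q_j$ is the box containing $\Theta$ in a rectangular grid, and these grids are nested. By (10) and (11),
$$H(Q_j)-H(Q_0)=\hat hj+o(\ln N).$$

Let $I_j$ be minus the logarithm of the probability of the box $Q_j$. The terms of the series for $\Theta$ with index at least $K$ have total norm $O(q^K)$. So Theorem 1(a) applies and gives
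$$\mathbf E|I_j-I_0-\hat hj|=o(\ln N).$$
Use this at the indices $\lfloor kl/J\rfloor$, $0\le k\le J$, with $J\to\infty$ sufficiently slowly. Since $I_j$ is nondecreasing in $j$, we obtain an event $G$ of probability $1-o(1)$ on which
$$I_j-I_0\ge\hat hj-o(\ln N)\qquad\text{for all }j\le l.\tag{14}$$

For boxes $Q_0$ of total probability $1-o(1)$ we have $\mathbf P(G\mid Q_0)=1-o(1)$. Condition on such a box. Inside it, a ball of radius $q^{i+j}$ meets $O(1)$ boxes $Q_j$. By (14), each of them that meets $G$ has conditional probability at most $N^{o(1)}e^{-\hat hj}$. After rescaling $[\Theta]_i$ to the unit cube, we therefore have (5) for every $0<s<\min\{p,\hat h/\alpha\}$. Theorem 2, applied to the worst $i$ and the worst such box for each $N$, yields
$$\int_1^2H_{i+l}(\pi_u\Theta\mid Q_0)\,du\ge l\min\{p\alpha,\hat h\}-o(\ln N).\tag{15}$$
If $\hat h=0$, this is trivial.

*Step 4: summation over scales.* By (E2) and (13), for $u\in[n/N,(n+1)/N]$,
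$$H_{i+l}(\Lambda_n\Theta)-H_i(\Lambda_n\Theta)\ge H_{i+l}(\Pi_u\Theta\mid[\Theta]_i)-O(1).$$
The right side is at least $H_{i+l}(\pi_u\Theta\mid Q_0)-O(1)$, because either $v_1=0$ or $Q_0$ fixes $S_0$ to within $q^{i+l}$. In case (b) the first coordinate of $\Pi_u\Theta$ is $S_0$, so the chain rule and (11) add $h_0l+o(\ln N)$ to this bound. In all three cases, (15) gives
$$\frac1N\sum_{n=N}^{2N-1}\big(H_{i+l}(\Lambda_n\Theta)-H_i(\Lambda_n\Theta)\big)\ge\chi l-o(\ln N).$$
Sum over $i=i_0,i_0+l,\dots$ with $i\le K-l$, and use (12). For large $N$,
$$\frac1N\sum_{n=N}^{2N-1}\big(H_{n+K}(X)-H_n(X)\big)\ge\chi K-C_1\ln N,$$
where $C_1$ does not depend on $M$. The sum on the left equals $\sum_{j<K}(H_{2N+j}(X)-H_{N+j}(X))$, which is at most $K\big(H_{2N}(X)-H_N(X)+O(K)\big)$. Hence
$$\liminf_{N\to\infty}\frac{H_{2N}(X)-H_N(X)}N\ge\chi-\frac{C_1}M.$$
Let $M\to\infty$. Adding the resulting estimates for $N=\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$ completes the proof. ∎

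## 4 Dimension of the state of a linear stochastic system of random structure

**Theorem 4.** Let $m=1$ and $t_k=t^*-ck^{-\beta}$, where $0<c<t^*$ and $\beta>0$. Let $\gamma_k=e^{-\alpha k}(1+O(k^{-R}))$ for every $R$. If $(A,b)\ne(0,0)$, then
$$\boxed{\ \dim\mu=\min\{1,\;h/\alpha\}.\ }$$
If moreover $b\ne0$ and $h>\alpha$, then $\mu$ is absolutely continuous.

*Proof of Theorem 4.* We may take $v=1$. The upper bound is in Theorem 1(b).

Let $b=0$. Then (3) has the form required in Theorem 3, with $F(z)=\exp(Acz^{-\beta})$. For $d\ge1$,
$$\frac{F^{(d)}(n)}{d!\,F(n)}=Ac\binom{-\beta}{d}n^{-\beta-d}\big(1+O(n^{-\beta})\big),$$
and the leading coefficient is nonzero. Apply Theorem 3(a) with $p=1$, $\lambda_d=\beta+d$, $\kappa=\min\{1,\beta\}$ and $B_n=(0,1/F(n))^T$. Theorem 1(b) then gives the claim.

Let $b\ne0$. Here the classical transversality argument suffices (compare [9]). Fix $\xi$, and increase $k_0$ so that $\gamma_k\ge q^k/2$ for $k\ge k_0$. The ratio $U(t_k)/U(t_{k+1})$ is lognormal, has density $O(k^{(\beta+1)/2})$, and is independent of $(U(t_j))_{j>k}$. Also $\mathbf E\,U(t_{k+1})^{-1}=O(1)$. If two sequences $\omega,\omega'$, indexed from $k_0$, first differ at $k$, it follows that
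$$\mathbf P_w\big(|X(\omega)-X(\omega')|\le t\big)\le C\big(tk^{(\beta+1)/2}q^{-k}\big)^s,\qquad 0<s\le1.$$

Suppose that $s\alpha<h'<h$. Restrict the law of the chain to those sequences whose initial word of length $j$ has probability at most $Le^{-h'j}$ for every $j$. By the Shannon–McMillan–Breiman theorem, these sets increase to a set of full measure as $L\to\infty$. Let $\mu_L$ be the image of the restricted law under $X$. Summing over the first index of disagreement gives
$$\mathbf E_w\int\mu_L(B(x,t))\,\mu_L(dx)\le C_Lt^s.$$
By the Borel–Cantelli lemma along $t=2^{-j}$, the lower local dimension is at least $s$ almost everywhere. If $h>\alpha$, take $s=1$. Fatou's lemma shows that $\mu_L$ has finite lower density $\mu_L$-almost everywhere, so it is absolutely continuous. Now let $L\to\infty$. ∎

For a vector system, let $W=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$. Its dimension $r$ is the Kalman rank of $(A,v)$.

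**Theorem 5.** Let $b=0$, $t_k=t^*-c/k$ with $0<c<t^*$, and $\gamma_k=k^{-\sigma}e^{-\alpha k}$ with $\sigma\ge0$.

(i) If $\sigma>0$, then $\dim\mu=\min\{r,h/\alpha\}$.

(ii) If $\sigma=0$ and $A|_W$ is singular, then $\dim\mu=\min\{r-1+s_0,\,h/\alpha\}$.

(iii) If $\sigma=0$ and $A|_W$ is invertible, then $\dim\mu=\min\{r,h/\alpha\}$, except possibly when
$$r\ge2,\qquad s_0<1,\qquad r-1<h/\alpha-s_0<r.\tag{16}$$
In the range (16), the local dimensions lie almost everywhere between $r-1+s_0$ and $\min\{r,h/\alpha\}$.

*Proof of Theorem 5.* The series (3) takes values in $W$, so Theorem 1(b) gives the upper bound $\min\{r,h/\alpha\}$. It also converts the entropy bounds below into dimension bounds.

In the basis $c^iA^iv/i!$, $0\le i<r$, the function $F(z)=z^{-\sigma}e^{cA/z}v$ has coordinates
$$F_i(z)=z^{-\sigma}\big(z^{-i}+z^{-r}\psi_i(1/z)\big),$$
where the $\psi_i$ are entire. Hence, for $d\ge0$,
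$$\frac{n^{\sigma+i}F_i^{(d)}(n)}{d!}=n^{-d}\Big(\binom{-\sigma-i}{d}+O(1/n)\Big).\tag{17}$$
For $\tau>0$,
$$\binom{-\tau-i}{d}=\binom{-\tau}{d}\prod_{k=0}^{i-1}\frac{\tau+k+d}{\tau+k}.\tag{18}$$
The product is a polynomial in $d$ of degree exactly $i$. So, if $\lambda_d-d$ is constant, a fixed triangular matrix maps $\big(\binom{-\tau-i}{d}\big)_{0\le i<p}$ to $\binom{-\tau}{d}(1,\lambda_d,\dots,\lambda_d^{p-1})$.

(i) Apply this with $\tau=\sigma$, $p=r$ and $\lambda_d=d$ to the rows (17), and put a zero row on top. Theorem 3(a) gives the claim.

Now let $\sigma=0$. If $r=1$, then in (ii) $X$ is a scaled copy of $S_0$, and (iii) is Theorem 4. Let $r\ge2$. Keep $F_0$ as the top row, and apply (18) with $\tau=1$ and $\lambda_d=d$ to the rows $1,\dots,r-1$ of (17). Since $\binom0d=0$ for $d\ge1$, Theorem 3(b) applies with $p=r-1$. It gives
$$\liminf\frac{H_n(X)}{\alpha n}\ge\min\{r-1+s_0,\,h/\alpha\}.\tag{19}$$

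(ii) If $A|_W$ is singular, then $\operatorname{span}\{Av,\dots,A^{r-1}v\}$ contains $A^iv$ for all $i\ge1$. Thus $F_0\equiv1$, and the corresponding coordinate of $X$ has the law of $q^{k_0}S_0$. Therefore $H_n(X)\le H_n(S_0)+(r-1)\alpha n+O(1)$. Together with the bound $h/\alpha$, this matches (19).

(iii) If $A|_W$ is invertible, the Cayley–Hamilton theorem gives $\psi_0(0)\ne0$. Use the rows
$$n^{1-r}F_1,\quad\dots,\quad n^{-1}F_{r-1},\quad F_0/\psi_0(0).$$
Their values at $n$ converge with error $O(1/n)$. For $d\ge1$, their $d$-th Taylor coefficients at $n$ are
$$n^{-r-d}\Big(\binom{-i}{d}+O(1/n)\Big),\qquad i=1,\dots,r.$$
By (18), Theorem 3(c) applies with $p=r$, $\lambda_d=r+d$ and a zero top row. It gives the lower bound $\min\{r,h/\alpha-s_0\}$. Outside the range (16), this bound or (19) equals $\min\{r,h/\alpha\}$. Inside that range, use (19). ∎

The polynomial rate of concentration cannot be replaced by an arbitrary one.

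**Theorem 6.** Let $m=1$, $b=0$, $\gamma_k=e^{-\alpha k}$ and $t_k=t^*-c\rho^k$ with $0<\rho<1$. Then, almost everywhere, the upper local dimension of $\mu$ is at most
$$s_0+\frac h{\alpha+\ln(1/\rho)}.$$
In particular, if $s_0<\min\{1,h/\alpha\}$, the formula of Theorem 4 fails for all small $\rho$, whatever the drift.

*Proof of Theorem 6.* Write $X=v\sum q^k\eta_k+v\sum q^k(e^{Ac\rho^k}-1)\eta_k$. The terms of the second series are $O((q\rho)^k)$. That series is therefore determined to within $O(q^n)$ by $\eta_{<n'}$, where $n'=\lceil\alpha n/(\alpha+\ln(1/\rho))\rceil$. Hence $H_n(X)\le H_n(S_0)+hn'+O(1)$, and Theorem 1(b) applies. ∎

## 5 Model example

Let the $\eta_k$ be independent and uniform on $\{1,2\}$, so that $h=\ln2$. Let $b\equiv0$ and $t_k=2-1/k$.

**Case 1.** Take the model example of [1] without diffusion, reading its formula (50) as the value after the jump. The jump is $e^{-\alpha k\eta_k}(x\wedge1)$, the initial value is $10$, and all drift coefficients are nonzero and at least $-1$. Thus $x(t)\ge10e^{-2}>1$ on $[0,2]$, and the jump equals
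$$q^{k\eta_k}=(2q^k-q^{2k})-q^k(1-q^k)\eta_k.$$
The first term only translates $\mu$. Theorem 4 gives $\dim\mu=\min\{1,\ln2/\alpha\}$ for every $\alpha>0$.

**Case 2.** Let $m=1$ and $\gamma_k=q^k$, where $1/q$ is the golden ratio. For $A=0$ the dimension is $s_0=0.9957\ldots$ [5]. For every $A\ne0$ it is $1$. If the times are changed to $2-\rho^k$ with $\rho$ small enough, the local dimensions are again below $1$.

**Case 3.** Apply the impulses of Case 2 to the velocity of the oscillator $\ddot y+y=0$, at the times $2-1/k$. Then $r=2$ and $h/\alpha-s_0<1$. Theorem 5(iii) gives $\dim\mu=\ln2/\alpha=1.4404\ldots$, although the directions $U(t_k)v$ converge to a single one.

## 6 Discussion

For $b=0$ and $\gamma_k=q^k$, the rescaled tails of (3) converge in law to $S_0v$. Over any bounded range of scales they therefore look like the unperturbed series, and this alone gives only the lower bound $s_0$. The drift distinguishes the remaining words of impulses near the $n$-th one only after a delay of $O(\ln n)$ scales. The lift $\Theta$ keeps this delayed information, and the projection theorem shows that, on average over $n$, it reaches the state to the extent that the dimension of the space allows.

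Theorem 5(ii) describes the obstruction. A singular drift on $W$ has a conserved linear quantity, and this quantity retains the dimension defect $1-s_0$ of the unperturbed series.

## 7 Conclusion

For scalar linear systems with additive Markov impulses of size $e^{-\alpha k}$ at times $t^*-ck^{-\beta}$, the conditional law at the concentration point has dimension $\min\{1,h/\alpha\}$ whenever the continuous dynamics at $t^*$ is nontrivial. There are no exceptional values of $\alpha$. For vector systems without diffusion and with times $t^*-c/k$, Theorem 5 determines the dimension except for invertible drift with $\sigma=0$ in the range (16), where we have only bounds. We also leave open whether, in Theorem 4 with $b=0$ and $h>\alpha$, the law always has a density.

## References

1. Lukashiv, T.; Malyk, I.V.; Chepeleva, M.; Nazarov, P.V. Stability of stochastic dynamic systems of a random structure with Markov switchings in the presence of concentration points. arXiv:2305.11735, 2023.
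2. Lukashiv, T.; Malyk, I. Existence and uniqueness of solution of stochastic dynamic systems with Markov switching and concentration points. *Int. J. Differ. Equ.* 2017, 7958398.
3. Lukashiv, T.; Malyk, I.V.; Satagopam, V.P.; Nazarov, P.V. Stabilization of stochastic dynamic systems with Markov parameters and concentration point. *Mathematics* 2025, 13, 2307.
4. Garsia, A.M. Entropy and singularity of infinite convolutions. *Pacific J. Math.* 1963, 13, 1159–1169.
5. Alexander, J.C.; Zagier, D. The entropy of a certain infinitely convolved Bernoulli measure. *J. London Math. Soc.* 1991, 44, 121–134.
6. Hochman, M. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 2014, 180, 773–822.
7. Varjú, P.P. On the dimension of Bernoulli convolutions for all transcendental parameters. *Ann. of Math.* 2019, 189, 1001–1011.
8. OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, 2026, github.com/openai/math.
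9. Peres, Y.; Simon, K.; Solomyak, B. Absolute continuity for random iterated function systems with overlaps. *J. London Math. Soc.* 2006, 74, 739–756.
10. Gan, S.; Guo, S.; Wang, H. A restricted projection problem for fractal sets in $\mathbb R^n$. *Camb. J. Math.* 2024, 12; arXiv:2211.09508.
11. Hochman, M.; Shmerkin, P. Local entropy averages and projections of fractal measures. *Ann. of Math.* 2012, 175, 1001–1059.
12. Shmerkin, P.; Solomyak, B. Zeros of $\{-1,0,1\}$ power series and connectedness loci for self-affine sets. *Exp. Math.* 2006, 15, 499–511.
13. Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 1986, 32, 445–446.
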